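\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Obs}{\mathcal O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Infinite horizon minimax observers for linear DAEs\\ with unknown coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the infinite horizon minimax estimation problem for a linear differential-algebraic equation (DAE) whose noises lie in an $L^2$-ellipsoid and whose constant coefficients are only known to belong to a given set. The set is arbitrary, and its members need not be regular or of the same size. A dual control problem for pairs of DAEs describes exactly which errors are achievable. The optimal observer, nonlinear in general, is built from stable LTI filters. It is finite-dimensional for finite sets, and has finite-dimensional approximations for compact sets of detectable semi-explicit DAEs of index one. If the bound on the output noise is known, then one observer, which uses no model, estimates the noise-free output of every single-output DAE for which this output can be estimated at all. Its asymptotic squared error is at most $4$ times that of the minimax observer designed for the true DAE. The constant $4$ is optimal.
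\end{abstract}

\section{Introduction}
Let the state $x$ and the output $y$ of a system obey the linear DAE
\begin{equation}\label{dae}
\frac{d(Fx)}{dt}=Ax(t)+f(t),\qquad y(t)=Hx(t)+\eta(t),
\end{equation}
where $F,A\in\R^{m\times n}$, $H\in\R^{p\times n}$, and $(Fx(0),f,\eta)$ is an unknown point of an ellipsoid. Zhuk and Petreczky \cite{ZP13} showed that a solution of a dual control problem gives a stable LTI observer for $\ell^\top Fx(t)$ with the least worst-case asymptotic error. In \cite{ZP17} they found the necessary and sufficient condition for such an observer to exist. Both papers require exact knowledge of $F$, $A$ and $H$.

We remove this requirement. The observer is told only that the model, meaning the coefficients, the vector $\ell$ and the ellipsoid, belongs to a set $\Theta$. We look for an observer with two properties:
\begin{enumerate}
\item its asymptotic error, in the worst case over the noises \emph{and over the models}, is minimal;
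\item it is computed from the signals of stable LTI filters driven by $y$.
\end{enumerate}

\textbf{Motivation.}
Unknown coefficients change the nature of the problem. For $\dot x=ax+f$, $y=x+\eta$ with $a\in[1,2]$, every linear observer has infinite error for some $a$ (Remark~\ref{rem:linear}), although a nonlinear one has bounded error. For DAEs the structure may be uncertain as well. A fault can remove an equation, a corrupted sensor adds a free variable, and a neglected parameter can change the rank of $F$. This is why we allow an arbitrary set $\Theta$.

\textbf{Contribution of the paper.}
To two models $\theta,\theta'$ we attach the value $\Delta(\theta,\theta')$ of a control problem in which their dual DAEs share one input. We prove the following.
\begin{itemize}
\item An observer with asymptotic squared error at most $b(\theta)^2$ for every $\theta\in\Theta$ exists if and only if $\Delta(\theta,\theta')\le b(\theta)+b(\theta')$ for all pairs (Theorem~\ref{th:dual}). In particular, the minimax error is $\frac14\sup\Delta^2$. The infinite horizon duality theorems of \cite{ZP13,ZP17} correspond to a set with one element.
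\item For finite $\Theta$ the observer consists of a stable LTI filter, integrators of products of its signals, and a memoryless map. For compact sets of detectable semi-explicit index-one DAEs, a filter of order $O(\log(1/\varepsilon))$ gives accuracy $\varepsilon$ (Theorem~\ref{th:real}).
\item Let the weight of the output noise be known. For estimating a scalar noise-free output, complete ignorance of the DAE costs exactly a factor $4$. With several outputs the same holds relative to the sum of their errors (Theorem~\ref{th:four}). If $F=I$, each vector $HA^kx$ can also be estimated without a model. The error is bounded in terms of the known-model errors for $Hx,\dots,HA^kx$, with a constant independent of the state dimension (Theorem~\ref{th:state}).
\end{itemize}
No stability of the system and no persistency of excitation is assumed. For infinite $\Theta$ the observers involve an optimization over $\Theta$, and we make no claim about its computational cost.

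\textbf{Related work.}
The closest result is \cite{ZP17}, and we use the description of DAE solutions as outputs of LTI systems from \cite{ZP13,ZP17,PZ17}. Robust filters \cite{PS99,ITC06} give guaranteed performance for structured perturbations of a nominal model. Observers for descriptor systems are designed from data in \cite{ZWH26}. Kjellqvist and Rantzer \cite{KR22} study minimax estimation for finite sets of discrete-time state-space models, with a different, gain-type criterion. We know of no earlier determination of the infinite horizon minimax error with unknown coefficients, even for $F=I$.

Signals that obey an unknown linear differential or difference equation have been estimated in random noise by Nemirovski and coauthors \cite{GN97,JN09} and by Ostrovskii \cite{Ost24}. Their bounds involve the order of the equation and logarithmic factors. Our noise is deterministic, so Theorem~\ref{th:four} does not imply those bounds. The idea of multiplying filters that annihilate different signals, used in Theorem~\ref{th:state}, appears in \cite{JN09}.

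Several other tools are borrowed. Reduction to pairs of indistinguishable signals is classical in optimal recovery \cite{MR77}, and is used for unions of convex sets in \cite{CL04,JN20}. Describing the compatible states by a filter and a residual energy goes back to \cite{BR71}. Sharing one filter and one Gram matrix among many models is a device of supervisory control \cite{Mor96}. Inequality \eqref{nik} is of the type studied in \cite{BE00}, and \eqref{kalman} is a DAE version of Kalman's return difference identity \cite{Kal64}.

\textbf{Outline of the paper.}
The problem is formulated in Section~\ref{sec:problem} and solved in Section~\ref{sec:main}. The appendix contains the proof of a normalization lemma.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A square matrix is stable if its eigenvalues have negative real parts, and a rational matrix is stable if its poles do. The Laplace transform of $u$ is $\hat u$. For a real rational matrix $G$ we put $G^\sim(s)=G(-s)^\top$, $\|G\|_\infty=\sup_\omega|G(i\omega)|$ and $\|G\|_2^2=\frac1{2\pi}\int_\R\tr G(i\omega)^*G(i\omega)\,d\omega$. A proper $G$ acts on signals causally, with zero initial state. State and input spaces of dimension zero are allowed.

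\section{Problem statement}\label{sec:problem}
Fix the number $p$ of outputs. A \emph{model} is a tuple $\theta=(F,A,H,\ell,Q_0,Q,R)$, where $F,A,H$ are as in \eqref{dae}, $\ell\in\R^m$, and $Q_0,Q\in\R^{m\times m}$, $R\in\R^{p\times p}$ are symmetric positive definite. The sizes $m,n$ may depend on $\theta$. Objects that belong to a second model $\theta'$ carry a prime.

A solution of \eqref{dae} on $[0,T]$ consists of square integrable $x,f,y,\eta$ such that $Fx$ is absolutely continuous and the equations hold almost everywhere. It is \emph{admissible} for $\theta$ if
\[
(Fx(0))^\top Q_0Fx(0)+\int_0^T(f^\top Qf+\eta^\top R\eta)\,dt\le1 .
\]

\begin{Definition}[Observers]
An observer is a family $\Obs$ of arbitrary maps $\Obs_T:L^2([0,T],\R^p)\to\R$, $T>0$. Its errors for the model $\theta$ are
\[
\sigma_\theta(\Obs,T)=\sup\,\bigl(\ell^\top Fx(T)-\Obs_T(y)\bigr)^2,\qquad
\sigma_\theta(\Obs)=\limsup_{T\to\infty}\sigma_\theta(\Obs,T),
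\]
where the supremum is over the solutions on $[0,T]$ that are admissible for $\theta$.
\end{Definition}
For continuous linear maps $\Obs_T$ these are the errors used in \cite{ZP13,ZP17}.

\begin{Problem}[Minimax observer design with unknown coefficients]
Given a nonempty set $\Theta$ of models, find all functions $b:\Theta\to[0,\infty)$ for which some observer satisfies $\sigma_\theta(\Obs)\le b(\theta)^2$ for every $\theta\in\Theta$, and construct such an observer. In particular, find
\[
\sigma(\Theta)=\inf_{\Obs}\sup_{\theta\in\Theta}\sigma_\theta(\Obs).
\]
If $\sigma(\Theta)$ is finite, an observer that attains it is called a \emph{minimax observer} for $\Theta$.
\end{Problem}

\begin{Remark}[Linear observers do not suffice]\label{rem:linear}
Take the scalar models with $A=a\in[1,2]$ and all other entries equal to $1$. Let $\Obs_T(y)=\int_0^Tu_T(t)y(T-t)\,dt$. The solutions with $x=0$, and the noise-free solution $x=e^{at}$, give
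\[
\|u_T\|_{L^2}^2\le\sigma_a(\Obs,T),\qquad
e^{2aT}\Bigl(1-\int_0^Tu_T(t)e^{-at}dt\Bigr)^2\le\sigma_a(\Obs,T).
\]
If $\sigma_a(\Obs)$ were finite for every $a$, the kernels $u_T$ would have a weak limit point $u\in L^2(0,\infty)$ with $\hat u=1$ on $[1,2]$. By analyticity $\hat u\equiv1$, which is impossible.
\end{Remark}

We therefore enlarge the class of LTI observers as follows.

\begin{Definition}[Finite-dimensional observers]\label{def:real}
An observer has a \emph{realization of order $N$} if $\Obs_T(y)=\Phi(T,\xi(T),G(T))$ for some map $\Phi$, where
\[
\dot\xi=A_o\xi+B_oy,\quad \xi(0)=\xi_0,\qquad
\dot G=\begin{bmatrix}\xi\\ y\end{bmatrix}\begin{bmatrix}\xi\\ y\end{bmatrix}^\top,\quad G(0)=0,
\]
$A_o\in\R^{N\times N}$ is stable and $\xi_0$ is a fixed vector.
\end{Definition}

\section{Main results}\label{sec:main}
The duality theorem is stated in \S\ref{sec:dual}, where its necessity part is proved. In \S\ref{sec:filter} we attach a stable filter to each model and compare the filters of two models. The observer is assembled from these filters in \S\ref{sec:design}. In \S\ref{sec:universal} we apply the theorem to sets that contain models of all sizes.

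\subsection{Dual control problem}\label{sec:dual}
The dual DAE of a model $\theta$ is
\begin{equation}\label{dual}
\frac{d(F^\top z)}{dt}=A^\top z(t)-H^\top u(t).
\end{equation}
Let $\mathscr D_\theta$ be the set of its solutions $(z,u)\in L^2(0,\infty)$ with $F^\top z$ absolutely continuous and $F^\top z(0)=F^\top\ell$. Put
\[
J_\theta(z,u)=\int_0^\infty(z^\top Q^{-1}z+u^\top R^{-1}u)\,dt,\qquad
\sigma^*_\theta=\inf_{\mathscr D_\theta}J_\theta,
\]
with $\inf\emptyset=+\infty$.

\begin{Definition}[Dual control problem for a pair of models]
\[
\Delta(\theta,\theta')=\inf\Bigl\{\sqrt{J_\theta(z,u)}+\sqrt{J_{\theta'}(z',u)}\ :\ (z,u)\in\mathscr D_\theta,\ (z',u)\in\mathscr D_{\theta'}\Bigr\}.
\]
\end{Definition}
The input $u$ is the same in both DAEs. Thus $((z,z'),u)$ is a dual solution for the \emph{joint DAE}
\begin{equation}\label{joint}
\bigl(\diag(F,F'),\ \diag(A,A'),\ [H,\ H']\bigr)\quad\text{with the vector }(\ell,\ell').
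\end{equation}
Note that $\Delta(\theta,\theta)=2\sqrt{\sigma^*_\theta}$. Let $\gamma_\theta$ be the largest eigenvalue of $Q_0^{-1}Q$.

\begin{Theorem}[Duality]\label{th:dual}
Let $\Theta$ be any set of models and let $b:\Theta\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some observer satisfies $\sigma_\theta(\Obs)\le b(\theta)^2$ for all $\theta\in\Theta$.
\item[(ii)] $\Delta(\theta,\theta')\le b(\theta)+b(\theta')$ for all $\theta,\theta'\in\Theta$.
\end{enumerate}
In this case the observer $\widehat\Obs$ of \S\ref{sec:design} satisfies $\sigma_\theta(\widehat\Obs,T)\le b_T(\theta)^2$ for all $\theta\in\Theta$ and $T>0$, where
\begin{equation}\label{bT}
b_T(\theta)=b(\theta)+2K_\theta^3/T,\qquad K_\theta=\max\{\rank F,\gamma_\theta,b(\theta)\}.
\end{equation}
\end{Theorem}

Taking $b$ constant gives the minimax observer.

\begin{Corollary}\label{cor}
For every nonempty set of models,
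\[
\sigma(\Theta)=\tfrac14\sup_{\theta,\theta'\in\Theta}\Delta(\theta,\theta')^2 ,
\]
and a minimax observer exists if and only if this number is finite. If in addition $\rank F$ and $\gamma_\theta$ are bounded on $\Theta$, then $\sup_\theta\sigma_\theta(\widehat\Obs,T)\le\sigma(\Theta)+O(1/T)$.
\end{Corollary}

In particular, $\sigma^*_\theta$ is the minimax error when $\theta$ is known. For finite $\Theta$ the existence condition says that every joint DAE \eqref{joint} is $(\ell,\ell')$-detectable in the sense of \cite{ZP17}, where an algorithm for testing this is given.

\begin{proof}[Proof of Theorem~\ref{th:dual}, (i)$\Rightarrow$(ii)]
Fix $\theta,\theta'$. For smooth functions $x,x',y$ on $(-\infty,0]$ with bounded supports, put
\[
\nu=(F\dot x-Ax,\ Hx-y),\qquad \nu'=(F'\dot x'-A'x',\ H'x'-y).
\]
Let $\|\nu\|$ and $\|\nu'\|$ be the $L^2$-norms with the weights $\diag(Q,R)$ and $\diag(Q',R')$.

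Suppose both norms are at most $1$. For all large $T$, the translates of $x$ and $x'$ to $[0,T]$ start at zero and are admissible solutions with the same output. Hence
\[
|\ell^\top Fx(0)-\ell'^\top F'x'(0)|\le\sqrt{\sigma_\theta(\Obs,T)}+\sqrt{\sigma_{\theta'}(\Obs,T)} .
\]
Letting $T\to\infty$ and rescaling, we obtain for all triples $(x,x',y)$
\[
|\ell^\top Fx(0)-\ell'^\top F'x'(0)|\le(b(\theta)+b(\theta'))\max\{\|\nu\|,\|\nu'\|\}.
\]
So the difference on the left is a well-defined bounded linear functional of $(\nu,\nu')$. The dual of a maximum of two norms is the sum of the dual norms. By the Hahn--Banach theorem there are $w=(z,u)$ and $w'=(z',u')$ in $L^2(0,\infty)$ with $\sqrt{J_\theta(w)}+\sqrt{J_{\theta'}(w')}\le b(\theta)+b(\theta')$ and
\[
\ell^\top Fx(0)-\ell'^\top F'x'(0)=\int_0^\infty\bigl(w(t)^\top\nu(-t)-w'(t)^\top\nu'(-t)\bigr)dt .
\]
The choice $x=0$, $x'=0$ gives $u=u'$. The choice $x'=0$, $y=0$, with $\varphi(t)=x(-t)$, gives
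\[
\ell^\top F\varphi(0)=\int_0^\infty\bigl(-z^\top F\dot\varphi-z^\top A\varphi+u^\top H\varphi\bigr)dt .
\]
This is the weak form of \eqref{dual} with $F^\top z(0)=F^\top\ell$. Thus $(z,u)\in\mathscr D_\theta$. In the same way $(z',u)\in\mathscr D_{\theta'}$, and (ii) follows.
\end{proof}

\subsection{Stable filters associated with a DAE}\label{sec:filter}
The next lemma normalizes the LTI system that \cite{ZP13,ZP17,PZ17} associate with a DAE. It is proved in the appendix. Put $W=\diag(Q^{-1},R^{-1})$.

\begin{Lemma}\label{lem:lti}
For every model there is a system
\begin{equation}\label{lti}
\dot q=A_lq+B_lg,\qquad
\begin{bmatrix}z\\ u\end{bmatrix}=C_lq+D_lg,\qquad
C_l=\begin{bmatrix}C_z\\ C_u\end{bmatrix},\quad D_l=\begin{bmatrix}D_z\\ D_u\end{bmatrix},
\end{equation}
of order at most $\rank F$, with $A_l$ stable, such that:
\begin{enumerate}
\item[(a)] the solutions of \eqref{dual} in $L^2(0,\infty)$ are exactly the outputs of \eqref{lti} with arbitrary $q(0)$ and $g\in L^2(0,\infty)$;
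\item[(b)] $F^\top D_z=0$ and $F^\top C_z$ is injective;
\item[(c)] $2q^\top(A_lq+B_lg)+(C_lq+D_lg)^\top W(C_lq+D_lg)=|g|^2$ for all vectors $q,g$.
\end{enumerate}
\end{Lemma}

Substituting \eqref{lti} into \eqref{dual} gives
\begin{equation}\label{ident}
F^\top C_zA_l=A^\top C_z-H^\top C_u,\qquad F^\top C_zB_l=A^\top D_z-H^\top D_u .
\end{equation}
Assume $\mathscr D_\theta\ne\emptyset$. By (a) and (b) there is a unique $q_\theta$ with $F^\top C_zq_\theta=F^\top\ell$, and $\mathscr D_\theta$ consists of the outputs with $q(0)=q_\theta$. Integrating (c) gives
\begin{equation}\label{cost}
J_\theta(z,u)=|q_\theta|^2+\|g\|_{L^2}^2 .
\end{equation}
So $\sigma^*_\theta=|q_\theta|^2$, and the minimizer is $C_le^{tA_l}q_\theta$.

Given a signal $y\in L^2(0,T)$ and a vector $x_0\in\im F$, run the stable filter
\begin{equation}\label{filter}
\dot\zeta=A_l^\top\zeta+C_u^\top y,\quad \zeta(0)=C_z^\top x_0,\qquad r=B_l^\top\zeta+D_u^\top y .
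\end{equation}
For a vector $e$ of the same size as $\zeta$, define
\begin{equation}\label{vV}
v_\theta(x_0,e)=q_\theta^\top(\zeta(T)+e),\qquad
V_\theta(x_0,e)=x_0^\top Q_0x_0+|e|^2+\int_0^T|r|^2dt .
\end{equation}
The numbers $v_\theta$ with $V_\theta\le1$ are the candidate values of $\ell^\top Fx(T)$ under the model $\theta$.

\begin{Lemma}\label{lem:filter}
Let $\mathscr D_\theta\neq\emptyset$.
\begin{enumerate}
\item[(a)] If $y$ comes from a solution admissible for $\theta$, then $\ell^\top Fx(T)=v_\theta(x_0,e)$ for some $x_0,e$ with $V_\theta(x_0,e)\le1$.
\item[(b)] For all $y,x_0,e$ and every $(z,u)\in\mathscr D_\theta$ with $z$ continuous,
\[
\Bigl(v_\theta(x_0,e)-\int_0^Tu(T-t)^\top y(t)\,dt\Bigr)^2\le\bigl(J_\theta(z,u)+z(T)^\top Q_0^{-1}z(T)\bigr)V_\theta(x_0,e).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Take $x_0=Fx(0)$, $e(t)=C_z^\top Fx(t)-\zeta(t)$ and $\nu=(f,-\eta)$. Since $D_z^\top F=0$, we have $D_z^\top(Ax+f)=0$. Together with \eqref{ident} this gives
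\[
\dot e=A_l^\top e+C_l^\top\nu,\quad e(0)=0,\qquad -r=B_l^\top e+D_l^\top\nu .
\]
Put $w=C_le-D_lr$. Lemma~\ref{lem:lti}(c), with $q=e$ and $g=-r$, yields
\[
\frac{d}{dt}|e|^2+|r|^2=2e^\top(A_le-B_lr)+2\nu^\top w-|r|^2=2\nu^\top w-w^\top Ww\le\nu^\top W^{-1}\nu .
\]
Integration gives $V_\theta(x_0,e(T))\le1$. Also $\ell^\top Fx(T)=q_\theta^\top C_z^\top Fx(T)=v_\theta(x_0,e(T))$.

(b) Let $(q,g)$ generate $(z,u)$ in \eqref{lti}. Then
\[
\frac{d}{dt}\,q(T-t)^\top\zeta(t)=u(T-t)^\top y(t)-g(T-t)^\top r(t).
\]
Since $x_0\in\im F$ and $F^\top z=F^\top C_zq$, we have $q(T)^\top\zeta(0)=z(T)^\top x_0$. Therefore
\[
v_\theta(x_0,e)-\int_0^Tu(T-t)^\top y(t)\,dt=z(T)^\top x_0+q_\theta^\top e-\int_0^Tg(T-t)^\top r(t)\,dt .
\]
Apply the Cauchy--Schwarz inequality and \eqref{cost}.
\end{proof}

The dual solutions for different pairs of models need not have a common decay rate. We control the term $z(T)$ by the sizes of the models instead.

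\begin{Lemma}\label{lem:pair}
Assume condition (ii) of Theorem~\ref{th:dual}. Let the filters of $\theta,\theta'\in\Theta$ be driven by the same $y$, and let $\lambda\geq0$. If $V_\theta(x_0,e)\le\lambda^2$ and $V_{\theta'}(x_0',e')\le\lambda^2$, then
\[
|v_\theta(x_0,e)-v_{\theta'}(x_0',e')|\le\lambda\,(b_T(\theta)+b_T(\theta')).
\]
\end{Lemma}

\begin{proof}
Let $\mathcal E\subset L^2(0,\infty)$ be a space of continuous scalar functions that has dimension at most $d$ and is invariant under the shifts $h\mapsto h(\cdot+t)$, $t\ge0$. We claim that
\begin{equation}\label{nik}
h(T)^2\le\frac dT\int_0^\infty h^2dt\qquad(h\in\mathcal E).
\end{equation}
Indeed, let $k(t)=\sup\{h(t)^2:h\in\mathcal E,\ \|h\|_{L^2}\le1\}$. This is the sum of the squares of an orthonormal basis, so $\int_0^\infty k\le d$. Shifts do not increase the norm, so $k$ is nonincreasing. Hence $Tk(T)\le d$.

Next, we have
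\[
(\sqrt{J_\theta}+\sqrt{J_{\theta'}})^2=\inf_{0<\mu<1}\Bigl(\frac{J_\theta}{\mu}+\frac{J_{\theta'}}{1-\mu}\Bigr).
\]
For fixed $\mu$, the sum on the right is a dual cost, with positive definite weights, of the joint DAE \eqref{joint}. By Lemma~\ref{lem:lti} and \eqref{cost}, its minimizer is a free response of a stable system of order at most $d=\rank F+\rank F'$. The infimum $\Delta(\theta,\theta')$ can therefore be taken over such free responses $(z,z',u)$.

For these, \eqref{nik} applies to each component of $Q^{-1/2}z$. As $Q_0^{-1}\le\gamma_\theta Q^{-1}$, we obtain
\begin{equation}\label{term}
z(T)^\top Q_0^{-1}z(T)\le\gamma_\theta\,d\,J_\theta(z,u)/T,
\end{equation}
and likewise for $z'$. Apply Lemma~\ref{lem:filter}(b) to both models. The two integrals coincide, because $u$ and $y$ are common. With $K=\max\{K_\theta,K_{\theta'}\}$ we have $d\le2K$ and $\Delta(\theta,\theta')\le b(\theta)+b(\theta')\le2K$. Thus
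\[
|v_\theta-v_{\theta'}|\le\lambda\,\Delta(\theta,\theta')\sqrt{1+2K^2/T}\le\lambda\bigl(b(\theta)+b(\theta')+2K^3/T\bigr),
\]
which implies the assertion.
\end{proof}

\begin{Remark}[Known coefficients]
For $x_0=0$, the signal $q_\theta^\top\zeta$ is the convolution of $y$ with the optimal dual input. This is the stable LTI observer of \cite{ZP13,ZP17}. By Lemma~\ref{lem:filter} and \eqref{term} with $d=\rank F$, its error at time $T$ is at most $(1+\gamma_\theta\rank F/T)\,\sigma_\theta^*$. Together with the implication (i)$\Rightarrow$(ii), this recovers its optimality, with a relative error bound that does not depend on $A$ and $H$.
\end{Remark}

\subsection{Observer design for DAEs with unknown coefficients}\label{sec:design}
The observer is obtained in three steps.
\begin{itemize}
\item \textbf{Step 1.} Choose $b$ satisfying condition (ii) of Theorem~\ref{th:dual}. For a minimax observer take $b\equiv\frac12\sup\Delta$.
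\item \textbf{Step 2.} For each $\theta\in\Theta$ form the filter \eqref{filter} and the functions \eqref{vV}. They are defined because $\Delta(\theta,\theta)<\infty$.
\item \textbf{Step 3.} Put
\begin{equation}\label{obs}
\widehat\Obs_T(y)=\inf\bigl\{v_\theta(x_0,e)+b_T(\theta)\ :\ \theta\in\Theta,\ V_\theta(x_0,e)\le1\bigr\},
\end{equation}
and $\widehat\Obs_T(y)=0$ if this set is empty. For each $\theta$, this asks for the minimum of an affine function over a finite-dimensional ellipsoid.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:dual}, (ii)$\Rightarrow$(i)]
Take a solution admissible for $\theta$, and let $v=\ell^\top Fx(T)$. By Lemma~\ref{lem:filter}(a), the set in \eqref{obs} contains $v+b_T(\theta)$. By Lemma~\ref{lem:pair} with $\lambda=1$, all its elements are at least $v-b_T(\theta)$. So $|\widehat\Obs_T(y)-v|\le b_T(\theta)$. Letting $T\to\infty$ gives (i).
\end{proof}

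Step 2 uses one filter for each model. For an infinite set, a single filter can replace them under the following conditions.

\begin{Theorem}[Finite-dimensional realization]\label{th:real}
Assume condition (ii) of Theorem~\ref{th:dual}.
\begin{enumerate}
\item[(a)] If $\Theta$ is finite, then $\widehat\Obs$ has a realization of finite order.
\item[(b)] Let $\Theta$ be a compact set of models with the same square matrix $F=\diag(I_d,0)$, $d\ge1$. Suppose that in each model the lower right $(n-d)\times(n-d)$ block of $A$ is invertible, and that $\left[\begin{smallmatrix}sF-A\\ H\end{smallmatrix}\right]$ is injective for $\re s\ge0$. Then for every $\varepsilon\in(0,\frac12)$ there is an observer with a realization of order at most $C_\Theta\log(1/\varepsilon)$ such that
\[
\sqrt{\sigma_\theta(\Obs,T)}\le(1+\varepsilon)\,b_T(\theta)+\varepsilon\qquad(\theta\in\Theta,\ T>0).
\]
\end{enumerate}
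\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{th:real}]
(a) Write $\zeta=\zeta^0+e^{tA_l^\top}C_z^\top x_0$, where $\zeta^0$ corresponds to $x_0=0$. Let $\xi$ collect $\zeta^0$ and the entries of $e^{tA_l^\top}$ for all $\theta$. For fixed $\theta$ and $x_0$, the signal $\zeta$ is linear in $\xi$, and $r$ is linear in $(\xi,y)$, with constant coefficients. Hence $\xi(T)$ and $G(T)$ determine all the functions \eqref{vV}.

(b) Constants and $O(\cdot)$ bounds in this proof depend only on $\Theta$.

\emph{Uniform bounds.}
Solve the algebraic part of \eqref{dual} for the last $n-d$ components of $z$. This gives a stabilizable LTI system of order $d$ with input $u$, which depends continuously on $\theta$. So does the stabilizing solution of its Riccati equation. The normalization in the appendix therefore makes $A_l,B_l,C_l,D_l,q_\theta$ continuous in $\theta$, with $D_u$ invertible. In particular, the roots of $\chi(s)=\det(sI-A_l)$ lie in a fixed compact subset of $\{\re s\le-3\mu\}$, for some $\mu\in(0,1)$.

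Let $G_r$ and $G_v$ be the transfer functions from $y$ to $r$ and to $\bar v=q_\theta^\top\zeta$. Let $a$ be the characteristic polynomial of $A_l-B_lD_u^{-1}C_u$. Then $aG_r^{-1}$ is a polynomial matrix of degree at most $d$ with bounded coefficients. Let $a_+$ be the monic factor of $a$ formed by the roots with $\re s>-\mu$. Its coefficients are bounded. Since $|a/a_+|\ge\mu^d$ on $\re s\ge0$, the matrix $a_+G_r^{-1}/(s+1)^d$ is stable and has bounded $\|\cdot\|_\infty$-norm.

\emph{Moving all poles to $-1$.}
Let $\beta=(s-1)/(s+1)$ and let $j\ge1$ be an integer. The function $h=\beta^{-j}(s+1)^{2d}/a_+$ is holomorphic on $\re s<-\mu$. Its Hermite interpolation polynomial at the roots of $\chi$ is real, has degree less than $d$, and equals
\[
\kappa(s)=\frac1{2\pi i}\oint\frac{\chi(w)-\chi(s)}{w-s}\,\frac{h(w)}{\chi(w)}\,dw .
\]
We integrate over a fixed rectangle in $\{\re w\le-2\mu\}$ that surrounds the compact set of roots. On it $|\beta^{-1}|\le\rho<1$, and $|\chi|$, $|a_+|$ are bounded below. So the coefficients of $\kappa$ are $O(\rho^j)$. Define the scalar filter
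\[
\Omega=1-\beta^j\frac{a_+\kappa}{(s+1)^{2d}} .
\]
Its numerator $(s+1)^{j+2d}-(s-1)^ja_+\kappa=(s-1)^ja_+(h-\kappa)$ is divisible by $\chi$. Consequently, $\Omega$ times any proper rational function with denominator $\chi$ is a polynomial in $1/(s+1)$ of degree at most $j+2d$. Moreover, for $\delta=C\rho^j$ with a suitable constant $C$,
\begin{equation}\label{small}
\|1-\Omega\|_\infty\le\delta,\qquad\|1-\Omega\|_2\le\delta,\qquad\|(1-\Omega)G_vG_r^{-1}\|_2\le\delta,
\end{equation}
and the functions in \eqref{small} are stable. Take $j$ so large that $\delta\le\frac12$.

\emph{The observer.}
Let $\xi$ consist of the signals $(s+1)^{-i}y$ and the functions $t^{i-1}e^{-t}$, for $1\le i\le j+2d$. This is the state of a stable system of order $(p+1)(j+2d)$ that does not depend on $\theta$. For fixed $\theta$ and $x_0$, the signal $\Omega\bar v$ is linear in $\xi$, and $\Omega r$ is linear in $(\xi,y)$. Hence $\xi(T)$ and $G(T)$ determine the functions
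\[
\tilde v_\theta=(\Omega\bar v)(T)+q_\theta^\top e,\qquad
\tilde V_\theta=x_0^\top Q_0x_0+|e|^2+(1+\delta)^{-2}\int_0^T|\Omega r|^2dt .
\]
Put $\lambda=(1+\delta)/(1-\delta)\le3$. By causality and \eqref{small}, $\tilde V_\theta\le V_\theta\le\lambda^2\tilde V_\theta$.

Suppose $\tilde V_\theta\le1$. Write $r=G_ry+r_0$ and $\bar v=G_vy+\bar v_0$. The free responses $r_0,\bar v_0$ are bounded in $L^2$, because $x_0$ is bounded, and $\|r\|_{L^2(0,T)}\le3$. From
\[
(1-\Omega)\bar v=(1-\Omega)G_vG_r^{-1}(r-r_0)+(1-\Omega)\bar v_0
\]
and \eqref{small} we get $|v_\theta-\tilde v_\theta|\le C_1\delta$.

Define $\Obs$ by \eqref{obs}, with $\tilde v_\theta$, $\tilde V_\theta$ and $\tilde b=\lambda b_T+C_1\delta$ in place of $v_\theta$, $V_\theta$ and $b_T$. By Lemma~\ref{lem:pair}, $|\tilde v_\theta-\tilde v_{\theta'}|\le\tilde b(\theta)+\tilde b(\theta')$ whenever $\tilde V_\theta,\tilde V_{\theta'}\le1$. So $\Obs_T(y)$ is within $\tilde b(\theta)$ of every $\tilde v_\theta$ with $\tilde V_\theta\le1$. By Lemma~\ref{lem:filter}(a), the true value is within $C_1\delta$ of such a $\tilde v_\theta$. The error is therefore at most $\lambda b_T(\theta)+2C_1\delta$, and $j=O(\log(1/\varepsilon))$ suffices.
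\end{proof}

\subsection{Observers that use no model}\label{sec:universal}
Suppose now that only the weight $R$ is known, and rescale $y$ so that $R=I_p$. The coordinates of $x$ then have no meaning for the observer, so we estimate quantities that do not depend on them. The first is the noise-free output $Hx$.

The value $Hx(T)$ is defined for all solutions exactly when $H=L^\top F$ for some $L\in\R^{m\times p}$. Fix a unit vector $c\in\R^p$ and put $\ell=Lc$, so that $\ell^\top Fx=c^\top Hx$. Let $\tau_\theta$ be the sum of the $p$ known-model minimax errors for the components of $Hx$. Let $\Theta_{\rm all}$ be the set of all such models with $\tau_\theta<\infty$, of all sizes and with all weights $Q_0,Q$. For $p=1$ we have $\tau_\theta=\sigma^*_\theta$.

\begin{Theorem}[The cost of not knowing the DAE]\label{th:four}
\leavevmode
\begin{enumerate}
\item[(a)] There is one observer with $\sigma_\theta(\Obs)\le4\tau_\theta$ for every $\theta\in\Theta_{\rm all}$. No observer achieves this with a constant smaller than $4$.
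\item[(b)] For every $\tau>0$, the minimax error of the set $\{\theta\in\Theta_{\rm all}:\tau_\theta\le\tau\}$ equals $2\tau$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{th:four}]
By Theorem~\ref{th:dual}, both upper bounds follow from
\begin{equation}\label{subadd}
\Delta(\theta,\theta')^2\le4(\tau_\theta+\tau_{\theta'}),
\end{equation}
on taking $b(\theta)=2\sqrt{\tau_\theta}$ and $b\equiv\sqrt{2\tau}$, respectively. Multiplying each DAE by $Q^{1/2}$, we may assume $Q=I$ and $Q'=I$. Put $M(s)=sF^\top-A^\top$. A stable strictly proper pair $(\hat z,\hat u)$ is the transform of an element of $\mathscr D_\theta$ if and only if $M\hat z+H^\top\hat u=F^\top\ell$.

\emph{One model.}
Let the columns of $(\psi,\phi)$ be the transforms of the optimal dual solutions for the columns of $L$. They are stable and strictly proper, and $\|\psi\|_2^2+\|\phi\|_2^2=\tau_\theta$. With $S=I-\phi$ we have
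\begin{equation}\label{MS}
M\psi=H^\top S .
\end{equation}
For every stable strictly proper vector $g$, the pair $(\psi g,-Sg)$ is therefore a dual solution with $F^\top z(0)=0$. By optimality it is orthogonal to the columns of $(\psi,\phi)$. It follows that the strictly proper matrix $\psi^\sim\psi-\phi^\sim S$ is stable. Subtracting $\phi$ shows that $\psi^\sim\psi+S^\sim S-I$ is stable and strictly proper. This matrix is also invariant under $\sim$, so it has no poles and vanishes:
\begin{equation}\label{kalman}
\psi^\sim\psi+S^\sim S=I .
\end{equation}

More generally, let $Z,U$ be stable and strictly proper with $Z^\sim Z+(I-U)^\sim(I-U)=I$. Then
\[
\|Z\|_2^2+\|U\|_2^2=\frac1{2\pi}\int_\R\tr(U+U^*)\,d\omega=\lim_{s\to\infty}s\tr U(s).
\]
Hence
\begin{equation}\label{det}
\det(I-U(s))=1-\bigl(\|Z\|_2^2+\|U\|_2^2\bigr)s^{-1}+O(s^{-2}).
\end{equation}
In particular, $\det S=1-\tau_\theta/s+O(s^{-2})$.

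\emph{Two models.}
We use these facts about the ring of proper stable rational functions \cite[Ch.~4]{Vid85}. Every proper rational matrix has a right coprime factorization. The determinant of its denominator divides the determinant of the denominator of any left factorization.

Write $S'^{-1}S=X'X^{-1}$ with $X,X'$ right coprime. Then $h=\det S'/\det X$ is proper and stable. Put
\[
N=SX=S'X',\qquad Z=\begin{bmatrix}\psi X\\ \psi'X'\end{bmatrix}.
\]
On the imaginary axis, \eqref{kalman} gives $N^*N\le X^*X$, $N^*N\le X'^*X'$, and
\[
Z^*Z+N^*N=X^*X+X'^*X'-N^*N\ge\tfrac12(X^*X+X'^*X').
\]
By coprimeness this is positive definite on the axis, including at infinity. It therefore has a spectral factor that is proper and stable together with its inverse. Multiplying $X$ and $X'$ on the right by that inverse, we may assume $Z^\sim Z+N^\sim N=I$. Then $N(\infty)$ is orthogonal, and we may also assume $N(\infty)=I$.

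Put $U=I-N$ and $E=\|Z\|_2^2+\|U\|_2^2$. By \eqref{MS}, the pairs $(\psi Xc,Uc)$ and $(\psi'X'c,Uc)$ are transforms of elements of $\mathscr D_\theta$ and $\mathscr D_{\theta'}$ with a common input. Thus
\[
\Delta(\theta,\theta')^2\le2(J_\theta+J_{\theta'})\le4E .
\]
It remains to prove $E\le\tau_\theta+\tau_{\theta'}$. At all but finitely many points of the axis, $\Psi=(SS^*)^{-1}-I$ and $\Psi'=(S'S'^*)^{-1}-I$ are defined and positive semidefinite. Multiply the identity $X^*X+X'^*X'-N^*N=I$ by $(N^*)^{-1}$ on the left and by $N^{-1}$ on the right. This gives $(NN^*)^{-1}=I+\Psi+\Psi'$. Moreover,
\[
\det(I+\Psi+\Psi')=\det(I+\Psi)\det\bigl(I+\Psi'^{1/2}(I+\Psi)^{-1}\Psi'^{1/2}\bigr)\le\det(I+\Psi)\det(I+\Psi').
\]
So $h=\det S\det S'/\det N$ has modulus at most $1$ on the axis, and hence in the right half-plane. By \eqref{det},
\[
h(s)=1-(\tau_\theta+\tau_{\theta'}-E)s^{-1}+O(s^{-2}).
\]
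Taking $s$ large and positive gives $E\le\tau_\theta+\tau_{\theta'}$, and \eqref{subadd} is proved.

\emph{Lower bounds.}
For $a,\epsilon>0$ let $\theta_{a,\epsilon}$ be the model with $F=Q_0=Q=1$, $A=a$, $H=\epsilon c$ and $\ell=\epsilon$. The scalar Riccati equation gives $\tau_{\theta_{a,\epsilon}}=a+\sqrt{a^2+\epsilon^2}$. Evaluating the transformed dual equation at $s=a$ shows that every dual input satisfies $c^\top\hat u(a)=1$. Hence $\|u\|_{L^2}^2\ge2a$, and $\Delta(\theta_{a,\epsilon},\theta')^2\ge8a$ for every $\theta'\in\Theta_{\rm all}$.

Choose $\theta'$ with $H'=0$, so that $\tau_{\theta'}=0$. If an observer has $\sigma_\theta(\Obs)\le C\tau_\theta$ on $\Theta_{\rm all}$, Theorem~\ref{th:dual} gives $8a\le C(a+\sqrt{a^2+\epsilon^2})$. Letting $\epsilon\to0$ gives $C\ge4$.

For (b), take $\theta_{a,\epsilon}$ and $\theta_{a',\epsilon}$ with distinct $a,a'<\tau/2$ and $\epsilon$ small. A common input satisfies $c^\top\hat u(a)=c^\top\hat u(a')=1$. The function
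\[
1-\frac{(s-a)(s-a')}{(s+a)(s+a')}
\]
takes these values and lies in the span of the reproducing kernels $1/(s+a)$ and $1/(s+a')$. It is therefore the interpolant of least norm, and its squared norm is $2(a+a')$ by \eqref{det}. Thus $\frac14\Delta^2\ge2(a+a')$. Let $a,a'\to\tau/2$ and apply Corollary~\ref{cor}.
\end{proof}

\begin{Remark}[Several outputs]
For $p=2$ the number $\tau_\theta$ cannot be replaced by a constant multiple of $\sigma^*_\theta$. Take $c=(1,0)^\top$ and the two models with $F=A=Q_0=Q=1$, $H=(\pm1,\alpha)^\top$ and $\ell=\pm1$. Their errors $\sigma_\theta^*=(1+\sqrt{2+\alpha^2})/(1+\alpha^2)$ tend to $0$ as $\alpha\to\infty$. A common dual input has $c^\top\hat u(1)=1$, so $\Delta^2\ge8$.
\end{Remark}

When $F=I$, the vectors $HA^kx$ are also independent of the coordinates. For an observable single-output system, the first $n$ of them form the state in observability canonical form. Let $\tau_{\theta,j}$ be the sum of the known-model minimax errors for the components of $HA^jx$.

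\begin{Theorem}[State estimation without a model]\label{th:state}
Let $k\ge1$ and let $c\in\R^p$ be a unit vector. There is one observer such that, for every model with $F=I$, $R=I$ and $\ell^\top=c^\top HA^k$,
\[
\sigma_\theta(\Obs)\le C_{k,p}\,\Gamma_\theta^{2k+1}<\infty,\qquad
\Gamma_\theta=\max_{0\le j\le k}\tau_{\theta,j}^{1/(2j+1)} .
\]
The constant $C_{k,p}$ depends only on $k$ and $p$.
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{th:state}]
Below, $C$ denotes constants that depend only on $k$ and $p$. Fix two models and put $\Gamma=\max\{\Gamma_\theta,\Gamma_{\theta'}\}$. By Theorem~\ref{th:dual} it suffices to show that $\Gamma<\infty$ and $\Delta(\theta,\theta')^2\le C\Gamma^{2k+1}$.

Change coordinates so that $Q=I$, and put $L_j=(A^\top)^jH^\top$. Dual solutions that start in $\im L_j$ stay in the reachable subspace of $(A^\top,H^\top)$. Restricting the dual equation to this subspace, we may assume that $(A,H)$ is observable. In particular $\Gamma<\infty$. If $\Gamma=0$, both functionals vanish and $\Delta=0$, so let $\Gamma>0$.

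Let $P$ be the stabilizing solution of $AP+PA^\top+I=PH^\top HP$. Put
\[
A_c=A^\top-H^\top HP,\qquad\psi_j=(sI-A_c)^{-1}L_j,\qquad\phi_j=HP\psi_j,\qquad S=I-\phi_0 .
\]
Then $\tau_{\theta,j}=\tr L_j^\top PL_j=\|\psi_j\|_2^2+\|\phi_j\|_2^2$, and $(\psi_0,S)$ satisfies \eqref{MS} and \eqref{kalman}. The Riccati equation gives
\[
L_j^\top L_j=(HPL_j)^\top HPL_j-L_{j+1}^\top PL_j-L_j^\top PL_{j+1}.
\]
By the Cauchy--Schwarz inequality, for $j<k$ we obtain
\begin{equation}\label{coef}
|HPL_j|\le\Gamma^{j+1},\qquad|L_j|\le\sqrt3\,\Gamma^{j+1}.
\end{equation}

Define
\[
\Lambda=\sum_{j=0}^{k-1}s^{k-1-j}L_j,\qquad\Pi=HP\Lambda,\qquad Y=s^k\psi_0-\Lambda S .
\]
Then $(sI-A^\top)\Lambda=s^kH^\top-L_k$, and so $(sI-A^\top)Y=L_kS$ by \eqref{MS}. Thus $Y$ is strictly proper, and it is stable by its definition. From $(sI-A_c)\Lambda=H^\top(s^kI+\Pi)-L_k$ we get $\psi_0(s^kI+\Pi)=\psi_k+\Lambda$. Consequently
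\[
\phi_0(s^kI+\Pi)=\phi_k+\Pi,\qquad Y(s^kI+\Pi)=s^k\psi_k+\Lambda\phi_k .
\]

Let $s=i\omega$. By \eqref{coef}, $|\Lambda|\le\max\{|\omega|,3\Gamma\}^k$. For $|\omega|\le3\Gamma$, this and \eqref{kalman} give $|Y|\le2(3\Gamma)^k$. For $|\omega|\ge3\Gamma$ we have $|\Pi|\le\frac32\Gamma|\omega|^{k-1}\le\frac12|\omega|^k$, and therefore
\begin{equation}\label{high}
|Y|\le2(|\psi_k|+|\phi_k|),\qquad|\phi_0|\le2|\phi_k||\omega|^{-k}+3\Gamma/|\omega| .
\end{equation}
The same bounds hold for $\theta'$.

Define the scalar strictly proper function $U=1-\det S\det S'$, and put
\[
\hat u=s^kU^{k+1}c,\qquad
\hat z=\Bigl(Y\adj(S)\det(S')\sum_{j=0}^kU^j-\Lambda U^{k+1}\Bigr)c .
\]
Both are stable and strictly proper, and
\[
(sI-A^\top)\hat z+H^\top\hat u=L_k(1-U^{k+1})c+L_kU^{k+1}c=\ell .
\]
Hence $(z,u)\in\mathscr D_\theta$. Exchanging the models gives $(z',u)\in\mathscr D_{\theta'}$ with the same $u$.

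On the axis, $S$ and $S'$ are contractions. So $|\adj S|\le1$ and $|U|\le2$. Writing the determinants as products of eigenvalues also gives $|U|\le p(|\phi_0|+|\phi_0'|)$. For $|\omega|\le3\Gamma$ we conclude that $|\hat z|+|\hat u|\le C\Gamma^k$.

For $|\omega|\ge3\Gamma$, \eqref{high} gives $|U|\le\alpha_1+\alpha_2$, where $\alpha_1=2p(|\phi_k|+|\phi_k'|)|\omega|^{-k}$ and $\alpha_2=6p\Gamma/|\omega|$. Distinguishing the cases $\alpha_1\ge\alpha_2$ and $\alpha_1<\alpha_2$, we find $|U|^{k+1}\le2^{k+1}(\alpha_1+\alpha_2^{k+1})$. Hence
\[
|\hat z|+|\hat u|\le C\bigl(|\psi_k|+|\phi_k|+|\phi_k'|+\Gamma^{k+1}/|\omega|\bigr).
\]
Integrating the squares over both ranges gives $J_\theta(z,u)\le C\Gamma^{2k+1}$. The same holds for $J_{\theta'}(z',u)$, which completes the proof.
\end{proof}

\section{Conclusions}
The duality between infinite horizon minimax estimation and control of DAEs extends to arbitrary sets of unknown constant coefficients, once the dual problem is posed for two models at a time. It gives all achievable errors and an observer that attains them. If the weight of the output noise is known, the noise-free output can be estimated without any model, at the sharp cost of a factor $4$ relative to the sum of the known-model errors. Two questions remain open: which infinite sets, beyond those of Theorem~\ref{th:real}(b), admit nearly optimal finite-dimensional observers, and whether the observers of \S\ref{sec:universal} can be evaluated efficiently.

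\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:lti}]
We use the following result of \cite{PZ17}, in the form given in \cite[Definition~9 and the paragraph after it]{ZP17}. For any $F,A,H$ there is a system
\[
\dot q=A_aq+B_ag,\qquad(z,u)=C_aq+D_ag,
\]
whose outputs, for arbitrary $q(0)$ and locally square integrable $g$, are exactly the locally square integrable solutions of \eqref{dual}. Moreover, $D_a$ is injective, and the first $m$ rows $C_s,D_s$ of $C_a,D_a$ are such that $F^\top D_s=0$ and $F^\top C_s$ is injective.

It follows that the order is at most $\rank F$ and that $[C_a,\ D_a]$ is injective. So an output lies in $L^2(0,\infty)$ if and only if $(q,g)$ does. In that case $q$ stays in the stabilizable subspace of $(A_a,B_a)$. This subspace is $A_a$-invariant and contains $\im B_a$, and we restrict the system to it.

The restricted system is stabilizable, and the form $(C_aq+D_ag)^\top W(C_aq+D_ag)$ is positive definite in $(q,g)$. The corresponding algebraic Riccati equation thus has a stabilizing solution $P>0$. With $W_D=D_a^\top WD_a$ and $K=W_D^{-1}(B_a^\top P+D_a^\top WC_a)$, this means that $A_a-B_aK$ is stable and
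\[
2q^\top P(A_aq+B_ag)+(C_aq+D_ag)^\top W(C_aq+D_ag)=|W_D^{1/2}(g+Kq)|^2 .
\]
Take $P^{1/2}q$ as the new state and $W_D^{1/2}(g+Kq)$ as the new input. Then (a) and (c) hold. Property (b) is preserved because $F^\top D_s=0$.
\end{proof}

\end{document}
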